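# How Much Follow-up Do Treatment Rules for Bivariate Survival Need? Minimax Regret under an Unknown Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

We study treatment rules that maximize the probability of surviving two endpoints past target times. The margins are log-normal accelerated failure time models, and each arm has an unknown copula that does not depend on the covariates. The $p\ge2$ covariates have a density bounded above and below on a cube, joint survival probabilities are bounded away from zero, and each subject has at least a fixed probability of being followed until $e^h$ times the target times. Under the margin condition with exponent one, the minimax regret has exact order
$$\min\big\{n^{-r},\ n^{-1}(h\wedge1)^{1-p}\big\}.$$
Here $r=2/3$ for arbitrary copulas. If the joint survival function of the errors has $k$ bounded derivatives, then $r=2p/(3p-1)$ for $2\le k\le p$, and $r=2k/(2k+p-1)$ for $k\ge p$. Events after the target times therefore change the optimal rate, although they do not enter the objective.

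## 1 Introduction

Treatment decisions often have to balance two dependent event times. Ren, Cui and Su (2026) learn individualized treatment rules (ITRs) that maximize joint survival at fixed times $(t_1^*,t_2^*)$. They combine log-normal accelerated failure time (AFT) margins with a parametric copula, and their guarantee is that the regret is $o_p(1)$.

Two of their assumptions are strong. First, the copula must belong to a known list of families. Second, the probability of being uncensored, given the event time, must be bounded away from zero. Log-normal times are unbounded, so a fixed fraction of subjects must be followed indefinitely. We determine the best possible regret when both assumptions are relaxed, for covariates with a regular density on a cube.

The difficulty is geometric. On the scale of the AFT errors, a subject's target times form a point in the plane, and censoring hides what happens shortly beyond that point. The copula near a given point can be learned only from subjects whose follow-up reaches it in both coordinates. Near the upper boundary of the set of target points, such subjects are rare.

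Our contributions, under Assumptions 3.1, 5.1 and 5.2, are the following.

- **Sharp rates.** We obtain upper and lower bounds that match up to constants, uniformly in the length of follow-up. They match at every smoothness order $k$ when the margin exponent is $\alpha=1$, and at every $\alpha\in(0,1]$ when $k\le p$.
- **A threshold for follow-up.** Extra follow-up changes the order of the minimax regret only after $h$ passes an explicit threshold. From there up to $h=1$, the effective sample size is $nh^{p-1}$.
- **The cost of truncation.** For $\alpha=1$ and arbitrary copulas, every rule that discards events after the target times has worst-case regret of order at least $n^{-2/3}$. With long follow-up, order $n^{-1}$ is attainable.
- **An optimal rule.** The upper bound uses neither a copula family nor a censoring model. Censoring may depend on the covariates, and the two censoring times may be dependent.

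## 2 Related work

**Treatment rules for survival outcomes.** Zhao et al. (2015), Jiang et al. (2017) and Kubota et al. (2026) learn rules for one censored endpoint. Tenkorang et al. (2026) handle weak follow-up in effect estimation by changing the target population.

We use the bivariate objective of Ren et al. (2026), keep the population fixed, and quantify the loss from short follow-up.

**Fast rates.** Audibert and Tsybakov (2007) showed how a margin condition turns estimation error into fast rates, and developed hypercube lower bounds under that condition. Versions for treatment choice appear in Qian and Murphy (2011) and Kitagawa and Tetenov (2018). The latter obtain $n^{-(1+\alpha)/(2+\alpha)}$ for policy classes of finite VC dimension.

We use both techniques. Our policies are unrestricted, and the exponents come from the interaction of censoring with the covariate support.

**Bivariate survival estimation.** Reducing a censored pair to one censored time along a path is an established device (Dai and Fu, 2012; Bladt, 2026). The Volterra estimator is due to Bickel; see Dabrowska (1988) and Gill, van der Laan and Wellner (1995). The standard root-$n$ theory, including the recent work of Ertefaie, Li and van der Laan (2026), keeps at-risk probabilities away from zero.

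We analyze versions of both estimators when these probabilities tend to zero and the observations are estimated residuals.

**Transfer of tail information.** The closest idea is that of Van Keilegom and Akritas (1999). They use a common error law to move information from lightly censored to heavily censored covariate values, and prove weak convergence for one endpoint. Slow rates caused by thin sets of covariates are also familiar from Khan and Tamer (2010).

Our results give the limits of such transfer for a bivariate decision problem. We know of no earlier minimax rates for this problem as a function of follow-up.

## 3 Preliminary

### 3.1 Model and assumption

Let $A\in\{0,\dots,K\}$ be the treatment, with $K\ge1$, and let $X\in\mathcal X=[0,1]^p$, with $p\ge2$. For $j=1,2$, the potential event times are $T_j(a)$, the actual event time is $T_j=T_j(A)$, and the censoring time is $C_j\in(0,\infty]$. We observe $n$ independent copies of $(X,A,Y_1,Y_2,\Delta_1,\Delta_2)$, where $Y_j=T_j\wedge C_j$ and $\Delta_j=I(T_j\le C_j)$.

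We choose units so that $t_1^*=t_2^*=1$. Vector inequalities are coordinatewise, and $\mathbf 1=(1,1)$. The standard normal density and survival function are $\varphi$ and $\bar\Phi$.

**Assumption 3.1.** For a constant $B>1$, a number $h\in[0,\infty]$, and all $j,a$:

(i) $X$ has a density between $1/B$ and $B$ on $\mathcal X$, and $P(A=a\mid X)\ge1/B$.

(ii) $\log T_j(a)=b_{ja}+\beta_{ja}^\top X+\gamma_{ja}U_j(a)$, where $(b_{ja},\beta_{ja},\gamma_{ja})\in\Theta=[-B,B]^{p+1}\times[1/B,B]$. The pair $U(a)$ has standard normal margins and is independent of $(X,A,C_1,C_2)$.

(iii) $P(C_1\ge e^h,\ C_2\ge e^h\mid X,A)\ge1/B$.

The case $h=0$ allows the trial to stop at the target times. Assumption 5.1(iii) of Ren et al. (2026), with conditionally independent censoring times, corresponds to $h=\infty$.

### 3.2 Optimal individualized treatment rule

Put $S_a(w)=P(U_1(a)>w_1,\,U_2(a)>w_2)$. Specifying $S_a$ is equivalent to specifying the copula. The conditional joint survival probability at the target times is
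$$Q_a(x)=S_a(z_a(x)),\qquad z_{ja}(x)=-(b_{ja}+\beta_{ja}^\top x)/\gamma_{ja}.$$
Let $g_a=\max_{a'}Q_{a'}-Q_a$. A stochastic policy $\pi$ assigns treatment $a$ with probability $\pi_a(x)$. Its regret is
$$R(\pi)=\sum_a\int g_a(x)\pi_a(x)\,dP_X(x).$$

## 4 Estimation procedure

The procedure is tuned by $B$, $h$, a smoothness order $k$ and a margin exponent $\alpha$. The last two are defined in Section 5.1. Set
$$
\kappa=\begin{cases}\alpha,&k=1,\\ (p-1)\min(\alpha/p,\,1/k),&k\ge2,\end{cases}
\qquad \varepsilon_n=n^{-1/(2+\kappa)},\qquad h_n=\varepsilon_n^{\kappa/(p-1)}. \tag{1}
$$
Split the sample into blocks $0,1,2,3$, each of size $\lfloor n/4\rfloor$.

### 4.1 Estimation of joint survival functions

Fix an arm $a$ and drop it from the notation. On block 0, estimate each $(b_j,\beta_j,\gamma_j)$ by maximizing the censored normal likelihood over $\Theta$. This gives $\hat z(x)$. For subjects in the other blocks, put
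$$\hat Y_j=(\log Y_j-\hat b_j-\hat\beta_j^\top X)/\hat\gamma_j$$
if $A=a$. If $A\ne a$, put $\hat Y_j=-\infty$ and $\Delta_j=0$. Each of blocks 1–3 yields two estimators of $S$.

**Diagonal Kaplan–Meier estimator.** Given $w\in\mathbb R^2$, assign each subject in the first half of the block the time $\min_j(\hat Y_j-w_j)$. Count it as a failure if some minimizing $j$ has $\Delta_j=1$. Let $\hat S^{KM}(w)$ be the resulting Kaplan–Meier estimator at time $0$.

**Volterra estimator.** Let $w^0=-\{(p+1)B^2+k+2\}\mathbf 1$ and $L=\lceil\log n\rceil$. From the second half of the block, take disjoint subsamples $\mathcal I_l,\mathcal I_l'$ of size $m_l=\lfloor n/(40l^2)\rfloor$, for $l=1,\dots,L$. Let $N_l(v)=\#\{i\in\mathcal I_l':\hat Y_i\ge v\}$. Starting from $\hat S_{L+1}=0$, define
$$
\hat S_l(w)=\Big[\hat S^{KM}(w_1,w_2^0)+\hat S^{KM}(w_1^0,w_2)-\hat S^{KM}(w^0)+\sum_{i\in\mathcal I_l:\ w^0\le\hat Y_i\le w}\frac{\Delta_{1i}\Delta_{2i}\,\hat S_{l+1}(\hat Y_i)}{1+N_l(\hat Y_i)}\Big]_0^1, \tag{2}
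$$
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. Set $\hat S^V=\hat S_1$.

### 4.2 Algorithm

**Algorithm 1.**

1. For each arm and each of blocks 1–3, compute the estimate in the table and clip it to $[0,1]$. Call the result $\tilde Q_a(x)$.
2. Let $\hat Q_a(x)$ be the median of the three results.
3. Return the rule $\hat\pi$ that chooses a maximizer of $\hat Q_a(x)$.

| Case | Condition | Estimate |
|---|---|---|
| A | $h\ge h_n$ | $\hat S^{KM}(\hat z(x))$ |
| B | $h<h_n$, $k\ge p/\alpha$ | $\sum_{l=1}^k(-1)^{l+1}\binom kl\hat S^{KM}(\hat z(x)-lh_n\mathbf 1)$ |
| C | $h<h_n$, $k=1$ | $\hat S^{KM}(\hat z(x)-\varepsilon_n\mathbf 1)$ |
| D | $h<h_n$, $2\le k<p/\alpha$ | $\hat S^{V}(\hat z(x)-\varepsilon_n\mathbf 1)$ |

## 5 Theoretical properties

### 5.1 Assumptions

Fix an integer $k\ge1$ and $\alpha\in(0,1]$.

**Assumption 5.1 (Regularity).** $Q_a(x)\ge1/B$ for all $a,x$. If $k\ge2$, then $S_a\in C^k(\mathbb R^2)$, and its partial derivatives up to order $k$ are bounded by $B$.

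For $k=1$ there is no smoothness restriction, and singular copulas are allowed. Every $S_a$ is Lipschitz because its margins are normal.

**Assumption 5.2 (Margin).** $P(0<g_a(X)\le t)\le Bt^\alpha$ for all $a$ and $t>0$.

The value $\alpha=1$ is the usual case, in which treatment contrasts cross zero with nonzero slope.

Let $\mathcal P_h$ be the class of laws satisfying Assumptions 3.1, 5.1 and 5.2. Define
$$d=\min\{1,\max(h,h_n)\},\qquad \varepsilon=(nd^{p-1})^{-1/2}. \tag{3}$$
Thus $\varepsilon\le\varepsilon_n$, with equality when $h\le h_n$. Constants in $\lesssim$ and $\gtrsim$ depend only on $(p,K,k,\alpha,B)$, and never on $n$ or $h$.

### 5.2 Minimax regret

**Theorem 5.3 (Upper bound).** Algorithm 1 satisfies
$$\sup_{P\in\mathcal P_h}E\,R(\hat\pi)\lesssim\varepsilon^{1+\alpha}.$$

**Theorem 5.4 (Lower bound).** Suppose that $p/\alpha$ is an integer or exceeds $k$, and that $B$ exceeds a constant depending on $(p,K,k,\alpha)$. Then every data-dependent stochastic policy $\hat\pi$ satisfies
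$$\sup_{P\in\mathcal P_h}E\,R(\hat\pi)\gtrsim\varepsilon^{1+\alpha}.$$
This holds even if the marginal parameters and the law of $(X,A,C_1,C_2)$ are known. For $k\ge2$, it holds among copulas with densities in $[1/2,3/2]$.

For $\alpha=1$, the minimax regret therefore has the following order.

| Smoothness | Threshold $h_n$ | $h\le h_n$ | $h_n\le h\le1$ | $h\ge1$ |
|---|---|---|---|---|
| $k=1$ | $n^{-1/(3p-3)}$ | $n^{-2/3}$ | $1/(nh^{p-1})$ | $1/n$ |
| $2\le k\le p$ | $n^{-1/(3p-1)}$ | $n^{-2p/(3p-1)}$ | $1/(nh^{p-1})$ | $1/n$ |
| $k\ge p$ | $n^{-1/(2k+p-1)}$ | $n^{-2k/(2k+p-1)}$ | $1/(nh^{p-1})$ | $1/n$ |

Since the margins are known in Theorem 5.4, better estimation of them cannot improve these rates. This includes prediction-powered estimation with a perfect predictor of the marginal means.

### 5.3 The value of late events

**Corollary 5.5.**

(i) Under the conditions of Theorem 5.4, let $\hat\pi$ use the data only after censoring them at the target times. Then
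$$\sup_{P\in\mathcal P_\infty}E\,R(\hat\pi)\gtrsim n^{-(1+\alpha)/(2+\kappa)},$$
whereas the minimax regret over $\mathcal P_\infty$ has order $n^{-(1+\alpha)/2}$.

(ii) If the copulas are known, regret $\lesssim n^{-(1+\alpha)/2}$ is attainable already at $h=0$.

Thus either a known copula or long follow-up gives the parametric rate. The polynomial loss occurs when both are missing.

## 6 Conclusion and limitations

**Conclusion.** Under our design, regularity and margin assumptions, and with the unlimited follow-up assumed by Ren et al. (2026), consistency can be strengthened to regret $O(n^{-(1+\alpha)/2})$ without a parametric copula. If the trial stops at the target times, no finite order of smoothness restores this rate in the standard case $\alpha=1$.

**Limitations.** We retain normal margins and a covariate-free copula, and we do not treat $p=1$. Algorithm 1 is designed to establish rates and does not adapt to its tuning quantities. When $p/\alpha$ is a non-integer smaller than $k$, we prove only the upper bound.

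## A Appendix

### A.1 Auxiliary lemmas

Regret is at most one, so for the upper bound we may assume that $n$ is large. Let $\delta$ be the Euclidean error of all the marginal parameter estimates together.

**Lemma A.1.** $E\delta^2\lesssim1/n$.

*Proof.* Fix $j,a$, with true parameter $\vartheta_0$. For $\vartheta=(b,\beta,\gamma)$, the log-likelihood is
$$\ell_\vartheta=I(A=a)\{\Delta_j\log(\varphi(r)/\gamma)+(1-\Delta_j)\log\bar\Phi(r)\},\qquad r=(\log Y_j-b-\beta^\top X)/\gamma.$$
The quantity $P(\ell_{\vartheta_0}-\ell_\vartheta)$ is a Kullback–Leibler divergence, so it dominates the squared Hellinger distance. Restrict the Hellinger integral to uncensored observations in arm $a$ with $-1\le\log Y_j\le0$.

Let $f_\vartheta(y\mid x)$ be the normal regression density, which is bounded above and below on this region. Assumption 3.1 gives
$$P(\ell_{\vartheta_0}-\ell_\vartheta)\gtrsim\int_{\mathcal X}\int_{-1}^0(\log f_\vartheta-\log f_{\vartheta_0})^2\,dy\,dx\gtrsim|\vartheta-\vartheta_0|^2 .$$
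The last step uses equivalence of norms on quadratic polynomials. The coefficients of $y^2$, $y$ and $yx$ in $\log f_\vartheta$ are $-1/(2\gamma^2)$, $b/\gamma^2$ and $\beta/\gamma^2$, and they determine $\vartheta$ in a Lipschitz way.

The maximizing property and the mean value theorem now give $|\hat\vartheta-\vartheta_0|\lesssim\sup_\Theta|Z|$, where $Z(\vartheta)=(\mathbb P_n-P)\nabla\ell_\vartheta$ and $\mathbb P_n$ averages over block 0.

The first two derivatives of $\ell_\vartheta$ are $\lesssim1+U_j(a)^2$. For censored observations, this follows because $Y_j\le T_j$ and the derivatives of $\log\bar\Phi$ have Gaussian decay at $-\infty$. With $q=p+3>\dim\Theta$, the Morrey and Marcinkiewicz–Zygmund inequalities give
$$E\sup_\Theta|Z|^q\lesssim\int_\Theta E(|Z|^q+|\nabla Z|^q)\lesssim n^{-q/2}.\qquad∎$$

The next lemma controls the bias from estimated residuals when censoring depends on $X$.

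**Lemma A.2.** Let $H_x:[s_0,s_1]\to[0,1]$ be nonincreasing and left-continuous. Put $H=EH_X$ and $\omega_x=H_x/H$, and suppose $H(s_1)>0$. If the functions $q_x$ are uniformly Lipschitz and $|q_x|\le\eta$, then
$$\Big|\int_{s_0}^{s_1}E[\omega_X(s)q_X'(s)]\,ds\Big|\le2\eta\log\{e/H(s_1)\}.$$

*Proof.* For $s<t$,
$$|\omega_x(t)-\omega_x(s)|\le\frac{H_x(s)-H_x(t)}{H(s)}+H_x(t)\Big(\frac1{H(t)}-\frac1{H(s)}\Big).$$
The right side has mean $2\{1-H(t)/H(s)\}\le2\log\{H(s)/H(t)\}$. Summing over refining dyadic partitions shows that the total variation satisfies $E\,\mathrm{TV}(\omega_X)\le2\log\{1/H(s_1)\}$.

Integration by parts bounds $|\int\omega_xq_x'|$ by $\eta\{\omega_x(s_0)+\omega_x(s_1)+\mathrm{TV}(\omega_x)\}$. Take expectations and use $E\omega_X=1$. ∎

**Conditioning.** From here through Lemma A.4, fix an arm, condition on block 0, and assume $\delta\le c_0$ for a small constant $c_0$.

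Standardize $T(a)$ and $C$ in the same way as $Y$, obtaining $\hat U$ and $\hat C$. Set $\hat C=(-\infty,-\infty)$ if $A\ne a$. Then $\hat Y=\hat U\wedge\hat C$, and $\hat U$ and $\hat C$ are independent given $X$. Define
$$S_x(w)=P(\hat U\ge w\mid X=x),\quad H_x(w)=S_x(w)P(\hat C\ge w\mid X=x),\quad H=EH_X,\quad\omega_x=H_x/H .$$
We have $S_x(w)=S(M_xw)$, where
$$(M_xw)_j=\{\hat\gamma_jw_j+\hat b_j-b_j+(\hat\beta_j-\beta_j)^\top x\}/\gamma_j.$$
Hence, uniformly in $x$ and $w$,
$$|S_x(w)-S(w)|\le\sum_j|\bar\Phi((M_xw)_j)-\bar\Phi(w_j)|\lesssim\delta. \tag{4}$$
Also $|\hat z-z|\lesssim\delta$. Therefore, if $w\le\hat z(x')$ for some $x'\in\mathcal X$, then $S(w)$ and all $S_x(w)$ are at least $1/(2B)$. Let $\mathcal W$ be the set of such $w$ that also satisfy $w\ge w^0$.

For a binomial variable $N$ with mean $\mu>0$, we use
$$E(1+N)^{-r}\le r!\,\mu^{-r}\quad(r=1,2,\dots),\qquad E\{\mu/(1+N)-1\}^2\lesssim1/\mu. \tag{5}$$
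The first bound follows from $E\prod_{i=1}^r(N+i)^{-1}\le\mu^{-r}$. The second is trivial for $\mu\le1$. For $\mu>1$, it follows from Cauchy–Schwarz, the first bound with $r=4$, and $E(N+1-\mu)^4\lesssim\mu^2$.

**Lemma A.3.** If $w\in\mathcal W$ and $H(w)>0$, then
$$E\{\hat S^{KM}(w)-S(w)\}^2\lesssim\frac1n\int_0^1\frac{ds}{H(w-s\mathbf 1)}+\delta^2\log^2\frac e{H(w)}.$$

*Proof.* The data are $m\gtrsim n$ independent copies of $\min_j(\hat U_j-w_j)$, censored by $\min_j(\hat C_j-w_j)$. At time $s\le0$, the at-risk probability is $H(w+s\mathbf 1)$. The hazard of an observed failure is
$$\lambda(s)=E\Big[\omega_X(w+s\mathbf 1)\Big\{-\frac{d}{ds}\log S_X(w+s\mathbf 1)\Big\}\Big].$$
The density of a minimum is at most the sum of the marginal densities. Thus $\lambda(s)\lesssim e^{-cs^2}$ for a constant $c>0$.

Put $S^\circ=\exp(-\int_{-\infty}^0\lambda)$. Apply Lemma A.2 with $q_x(s)=\log S(w+s\mathbf 1)-\log S_x(w+s\mathbf 1)$, and let $s_0\to-\infty$. By (4),
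$$|S^\circ-S(w)|\lesssim\delta\log\{e/H(w)\}.$$

Let $N(s)$ be the number at risk and $\hat S(s)$ the Kaplan–Meier curve. Let $\mathcal M$ be the failure count minus its compensator $\int N\lambda$. Put $S^*(s)=\exp\{-\int_{-\infty}^sI(N>0)\lambda\}$, so that $S^*\gtrsim1$. The Duhamel identity (Gill, 1980, Section 3.2) states that
$$\frac{\hat S(0)}{S^*(0)}-1=-\int_{-\infty}^0\frac{\hat S(s-)}{S^*(s)}\,\frac{I(N(s)>0)}{N(s)}\,d\mathcal M(s).$$
The martingale isometry gives $E\{\hat S(0)-S^*(0)\}^2\lesssim\int E[I(N>0)/N]\,\lambda$. Moreover,
$$\{S^*(0)-S^\circ\}^2\le S^*(0)-S^\circ\le\int I(N=0)\lambda .$$
By (5), both mean squared errors are
$$\lesssim\frac1n\int_{-\infty}^0\frac{e^{-cs^2}}{H(w+s\mathbf 1)}\,ds.$$
Since $H$ is monotone, the part over $s<-1$ is at most a constant times the part over $[-1,0]$. ∎

**Lemma A.4.** Let $k\ge2$. If $w\in\mathcal W$, $w\ge w^0+\mathbf 1$ and $H(w)>0$, then
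$$E\{\hat S^V(w)-S(w)\}^2\lesssim\sigma^2:=\frac1n\int_{[w^0,w]}\frac{dv}{H(v)}+\delta^2\log^2\frac e{H(w)}.$$

*Proof.* Let $f=\partial_1\partial_2S$ and $f_x=\partial_1\partial_2S_x$. For $v\in[w^0,w]$,
$$S(v)=S(v_1,w_2^0)+S(w_1^0,v_2)-S(w^0)+\int_{[w^0,v]}f. \tag{6}$$
Doubly uncensored observations have subdensity $H\lambda$, where now $\lambda=E[\omega_Xf_X/S_X]\lesssim1$. We bound three errors, uniformly in $v$.

*Boundary terms.* If $u\ge w_2^0$, then $H(v_1-s,w_2^0-s)\ge H(w_1-s,u)$. Average the reciprocal inequality over $u\in[w_2^0,w_2^0+1]$ and apply Lemma A.3. This shows that $\hat S^{KM}(v_1,w_2^0)$ has $L^2$ error $\lesssim\sigma$. The other two boundary terms are treated in the same way.

*Bias.* By (4),
$$S\lambda-f=E[\omega_X(f_X-f)]+O(\delta).$$
Here $f_x-f=\partial_1q_x$, where $q_x=\partial_2(S_x-S)$. The bounded second derivatives of $S$ give $|q_x|\lesssim\delta$ on $[w^0,w]$. Applying Lemma A.2 on each horizontal segment yields
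$$\Big|\int_{[w^0,v]}(S\lambda-f)\Big|\lesssim\sigma.$$

*Sampling error.* Condition on $\hat S_{l+1}$, which takes values in $[0,1]$ and is independent of $\mathcal I_l$ and $\mathcal I_l'$. Given also $\mathcal I_l'$, the sum in (2), evaluated at $v$, has
$$\text{mean }\int_{[w^0,v]}\hat S_{l+1}\lambda\,\frac{m_lH}{1+N_l}\qquad\text{and variance at most }\int_{[w^0,v]}\frac{m_lH\lambda}{(1+N_l)^2}.$$
By (5) and Cauchy–Schwarz, its mean squared distance from $\int_{[w^0,v]}\hat S_{l+1}\lambda$ is
$$\lesssim m_l^{-1}\int_{[w^0,w]}1/H\lesssim l^2\sigma^2.$$

Let $r_l(v)=\|\hat S_l(v)-S(v)\|_{L^2}$. Clipping cannot increase the error. Comparing (2) with (6) and using Minkowski's inequality gives, for a constant $M$,
$$r_l(v)\le Ml\sigma+M\int_{[w^0,v]}r_{l+1},\qquad r_{L+1}\le1.$$
The $i$-fold iterated integral of $1$ over a rectangle of area $V$ is $V^i/(i!)^2$. Hence, for another constant $M'$,
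$$r_1(w)\le M\sigma\sum_{i\ge0}\frac{(i+1)M'^i}{(i!)^2}+\frac{M'^L}{(L!)^2}\lesssim\sigma+n^{-1}.$$
Finally, $\sigma\ge n^{-1/2}$. ∎

The integrals in Lemmas A.3 and A.4 can be large. The next lemma shows that this happens for few covariate values.

**Lemma A.5.** Let $z:\mathcal X\to\mathbb R^2$ be affine, with coefficients bounded by $B^2$. Put $\Gamma(w)=\mathrm{vol}\{x\in\mathcal X:z(x)\ge w\}$.

(i) $\Gamma(z(x)-s\mathbf 1)\gtrsim(s\wedge1)^p$ for all $x\in\mathcal X$ and $s>0$.

(ii) Let $0<r\le1$ and $I_1(x)=\int_r^{r+1}ds/\Gamma(z(x)-s\mathbf 1)$. Then $\mathrm{vol}\{I_1>\lambda\}\lesssim1/\lambda$ for $\lambda\ge\log^p(e/r)$.

(iii) Let $I_2(x)=\int_{[w^0,z(x)]}dv/\Gamma(v)$. Then $\mathrm{vol}\{I_2>\lambda\}\lesssim\lambda^{-p/(p-1)}$ for $\lambda>0$.

*Proof.* (i) Contract the cube toward $x$ by the factor $c(s\wedge1)$, for a small constant $c$. On the image, $z\ge z(x)-s\mathbf 1$.

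(ii) Choose a unit vector $\mathbf n$ such that $z_1-z_2$ depends only on $\mathbf n^\top x$. Slice the cube by the hyperplanes $\mathbf n^\top x=t$, and let $V(t)$ be the $(p-1)$-volume of a slice.

On a fixed slice, write $z(x)=z^*-D(x)\mathbf 1$, where $D$ is affine with minimum $0$ and maximum $\bar D$. Let $F(u)$ be the $(p-1)$-volume of $\{D\le u\}$. Contraction toward a minimizer of $D$ gives $F(u/2)\ge2^{1-p}F(u)$.

We first show that, for $0<s\le2$,
$$\Gamma(z(x)-s\mathbf 1)\gtrsim uF(u),\qquad u=D(x)+s. \tag{7}$$
The cube has width at least one in every direction, so it contains a point $x^\circ$ at distance at least $1/2$ from the hyperplane. Consider the points $(1-\eta)x'+\eta x^\circ$, with $x'$ in the slice, $D(x')\le u/2$ and $0\le\eta\le cu$. For a small constant $c$, they lie in the cube and satisfy $z\ge z^*-u\mathbf 1$. Their volume is $\gtrsim uF(u/2)$, which proves (7).

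Next, for $u\ge u_0>0$,
$$F(u)\gtrsim\min\{(u/u_0)F(u_0),\ V(t)\}. \tag{8}$$
If $u\ge\bar D/2$, then $F(u)\ge2^{1-p}V(t)$. Otherwise, note that $F'(y)$ is proportional to the $(p-2)$-volume of $\{D=y\}$. Contraction toward a maximizer of $D$ gives $F'(y')\ge2^{2-p}F'(y)$ for $0<y\le y'\le\bar D/2$. Therefore
$$F(u)=\frac u{u_0}\int_0^{u_0}F'(uy/u_0)\,dy\gtrsim\frac u{u_0}F(u_0),$$
which proves (8).

Integrate the reciprocal of (7), using (8) with $u_0=D(x)$. For almost every $x$, this gives
$$I_1(x)\lesssim\frac1{F(D(x))}+\frac{\log(e/r)}{V(\mathbf n^\top x)}.$$
If $\bar D=0$, then $F\equiv V(t)$ and the same bound follows from (7) alone.

Within each slice, the set $\{F(D(x))\le y\}$ has volume at most $y$. Its volume in the cube is therefore $\lesssim y$.

The central slice contains a $(p-1)$-ball of radius $1/2$. Taking cones over this ball shows that $V(t)\gtrsim\rho^{p-1}$, where $\rho$ is the distance from $t$ to the nearer end of its range. Thus $\mathrm{vol}\{V(\mathbf n^\top x)\le y\}\lesssim y^{p/(p-1)}$. Altogether,
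$$\mathrm{vol}\{I_1>\lambda\}\lesssim\lambda^{-1}+\{\log(e/r)/\lambda\}^{p/(p-1)}\lesssim\lambda^{-1}.$$

(iii) Let $\Omega$ be a fixed square containing all the rectangles $[w^0,z(x)]$. If $\Gamma(v)>0$, then $v\le z(x)$ for some $x$, so (i) gives $\Gamma(v-s\mathbf 1)\gtrsim(s\wedge1)^p$. Hence $\Omega_t=\{v\in\Omega:0<\Gamma(v)\le t\}$ meets each line parallel to $\mathbf 1$ in length $\lesssim t^{1/p}$. It follows that $\mathrm{area}(\Omega_t)\lesssim t^{1/p}$.

Summing over dyadic levels of $\Gamma$ shows that the region $\{\Gamma>t\}$ contributes $\lesssim t^{-(p-1)/p}$ to $I_2(x)$. Choose $t$ to be a large constant times $\lambda^{-p/(p-1)}$, so that this contribution is at most $\lambda/2$.

By (i), $\Gamma>0$ almost everywhere on $[w^0,z(x)]$. For the remaining contribution, Fubini's theorem gives
$$\int_{\mathcal X}\int_{\Omega_t}\frac{I(v\le z(x))}{\Gamma(v)}\,dv\,dx=\mathrm{area}(\Omega_t)\lesssim t^{1/p}.$$
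Markov's inequality yields $\mathrm{vol}\{I_2>\lambda\}\lesssim t^{1/p}/\lambda\lesssim\lambda^{-p/(p-1)}$. ∎

### A.2 Proof of Theorem 5.3

By Lemma A.1, the event $\delta>c_0$ has probability $\lesssim1/n\le\varepsilon^{1+\alpha}$. Condition on block 0 and assume $\delta\le c_0$.

**From estimation error to regret.** Suppose that $E\{\tilde Q_a(x)-Q_a(x)\}^2\le\sigma(x)^2$ for all $a,x$. A median of three has error at least $t$ only if two of the three estimates do. By Chebyshev's inequality and independence of the blocks, this has probability at most $3\sigma(x)^4/t^4$.

If a suboptimal arm $a$ is chosen at $x$, then either it or a fixed best arm has error at least $g_a(x)/2$. So arm $a$ contributes $\lesssim g_a\min(1,\sigma^4/g_a^4)$ to the expected regret at $x$. This quantity is at most $\sigma(x)$.

Fix $\tau>0$. On $\{\sigma\le\tau\}$, split the range of $g_a$ at $\tau,2\tau,4\tau,\dots$ and use Assumption 5.2. The integral over this set is $\lesssim\sum_{i\ge0}\tau2^{-3i}(2^i\tau)^\alpha\lesssim\tau^{1+\alpha}$. Hence
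$$E[R(\hat\pi)\mid\text{block }0]\lesssim\tau^{1+\alpha}+\int\sigma I(\sigma>\tau)\,dP_X. \tag{9}$$

**At-risk probabilities.** Build $\Gamma$ from the affine map $\hat z$. If $A=a$ and both censoring times are at least $e^h$, then $\hat C\ge\hat z(X)+B^{-1}(h\wedge1)\mathbf 1$. Thus, whenever $w$ lies below some $\hat z(x)$,
$$H(w)\gtrsim\Gamma\big(w-B^{-1}(h\wedge1)\mathbf 1\big)\ge\Gamma(w). \tag{10}$$
Recall also that $|S(\hat z(x))-Q_a(x)|\lesssim\delta$.

**Cases A and B.** At each point $w$ where $\hat S^{KM}$ is evaluated, (10) and Lemma A.5(i) give $H(w-s\mathbf 1)\gtrsim(s+d)^p$ for $0\le s\le1$. Since $p\ge2$, Lemma A.3 bounds the mean squared error by a constant times $\varepsilon^2+\delta^2\log^2(e/d)$.

In Case B there is also an extrapolation error. It is a $k$th finite difference of $S$ with step $h_n$, so it is $\lesssim h_n^k=\varepsilon$.

In both cases we may take $\sigma$ constant, with $\sigma\lesssim\varepsilon+\delta\log(e/d)$. Use (9) with $\tau=\sigma$ and average over block 0. The claim follows from Lemma A.1 and the inequality $n^{-1/2}\log(e/d)\lesssim\varepsilon$.

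**Cases C and D.** Here $\varepsilon=\varepsilon_n$ and $n\varepsilon^2=\varepsilon^{-\kappa}$. The shift by $\varepsilon\mathbf 1$ changes $S$ by $O(\varepsilon)$, and $H(\hat z(x)-\varepsilon\mathbf 1)\gtrsim\varepsilon^p$. By Lemmas A.3 and A.4 and (10), we may take
$$\sigma(x)=M\{\varepsilon+\delta\log n+\sigma_0(x)\}$$
for a constant $M$. In Case C, $n\sigma_0^2$ is the maximum over arms of $I_1$ with $r=\varepsilon$. In Case D, it is the maximum over arms of $I_2$.

Apply Lemma A.5 with $\lambda=u^2\varepsilon^{-\kappa}$ and $u\ge1$. For large $n$, this exceeds $\log^p(e/\varepsilon)$. We have $\kappa=\alpha$ in Case C and $\kappa=\alpha(p-1)/p$ in Case D, so in both cases
$$P_X(\sigma_0>u\varepsilon)\lesssim\varepsilon^\alpha u^{-2},\qquad\text{and hence}\qquad\int\sigma_0I(\sigma_0>\varepsilon)\,dP_X\lesssim\varepsilon^{1+\alpha}.$$
Take $\tau=2M(\varepsilon+\delta\log n)$. If $\sigma>\tau$, then $\sigma_0>\varepsilon$ and $\sigma\le2M\sigma_0$. So the right side of (9) is $\lesssim(\varepsilon+\delta\log n)^{1+\alpha}$. Average over block 0, using Lemma A.1 and $n^{-1/2}\log n\lesssim\varepsilon_n$. ∎

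### A.3 Proof of Theorem 5.4

Let $X$ and $A$ be independent and uniform, and let $C_1=C_2=e^h$. All arms have $b_j=0$, $\gamma_j=1$ and the same slopes. A subject with covariate $x$ therefore reveals $U$ censored at $z(x)+h\mathbf 1$. Only the copula of arm 1 varies between hypotheses. The other arms share one fixed copula.

We use the standard testing bound. Suppose that, on a set $\mathcal E\subset\mathcal X$, we have $Q_1-Q_0\ge\eta$ under one law and $Q_1-Q_0\le-\eta$ under another. The regrets incurred on $\mathcal E$ are at least $\eta\int_{\mathcal E}(1-\hat\pi_1)$ and $\eta\int_{\mathcal E}\hat\pi_1$, respectively. If the two sample laws have Kullback–Leibler divergence at most $1/2$, Pinsker's inequality gives
$$\text{sum of the two expected regrets on }\mathcal E\ \ge\ \eta\,\mathrm{vol}(\mathcal E)/2. \tag{11}$$

From (1) and (3),
$$\varepsilon\le d^k,\qquad\varepsilon^\alpha\le d^p\ \text{ if }k\ge2,\qquad\varepsilon^\alpha\le d^{p-1}\ \text{ if }k=1. \tag{12}$$
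Also, either $h\le d$ or $d=1$. Below, $c>0$ is a small constant depending only on $(p,k,\alpha)$. No constant in the constructions depends on $B$, so the constructed laws belong to $\mathcal P_h$ once $B$ is large enough.

**Construction I: a corner.** Suppose that $\varepsilon^\alpha\le d^p$. By (12), this covers every $k\ge2$.

Take $\beta_1=(1,\dots,1)$ and $\beta_2=0$. Then $z(x)=(-y,0)$, where $y=x_1+\dots+x_p$. Let $\nu=p/\alpha$. Put $\rho(y)=y^\nu$ if $\nu$ is an integer, and $\rho(y)=|y|^\nu$ otherwise. The hypothesis of the theorem ensures that $\rho\in C^k(\mathbb R)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\psi_\pm(y)=c\Big\{\chi(y/p)\rho(y)\pm\frac\varepsilon2\chi(y/d)\Big\},\qquad S_\pm(w)=\bar\Phi(w_1)\bar\Phi(w_2)+\psi_\pm(-w_1)\chi(w_2).$$
Arm 1 has error survival function $S_+$ or $S_-$. The other arms have independent errors.

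*Regularity.* Since $\varepsilon\le d^k$, the derivatives of $\psi_\pm$ up to order $k$ are $O(c)$. The perturbation is supported in a fixed compact set. For small $c$, the function $f_\pm=\partial_1\partial_2S_\pm$ is therefore a density with standard normal margins, and
$$\frac12\le\frac{f_\pm(w)}{\varphi(w_1)\varphi(w_2)}\le\frac32.$$
Assumption 5.1 follows.

*Margin.* The contrast is $Q_1-Q_0=\psi_\pm(y)$. We have $\psi_+\ge cy^\nu$. For $y\ge d$, we have $y^\nu\ge\varepsilon$ and hence $\psi_-\ge cy^\nu/2$. For $y\le d$, we have $\psi_-=c(y^\nu-\varepsilon/2)$.

The density of $y$ is at most $y^{p-1}/(p-1)!$, so $y^p=(y^\nu)^\alpha$ has density at most one. Since $\alpha\le1$, the probability that $y^\nu$ lies in any given interval of length $t$ is at most $t^\alpha$. This proves Assumption 5.2.

*Information.* The difference
$$f_+(w)-f_-(w)=-c(\varepsilon/d)\chi'(-w_1/d)\chi'(w_2)$$
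is supported in $\{|w_1|\le2d,\ |w_2|\le2\}$. Thus $\mathrm{KL}(f_+,f_-)\le\int(f_+-f_-)^2/f_-=O(c^2\varepsilon^2/d)$.

If $y>h+2d$, the first endpoint is censored throughout this support. There the observation depends only on $U_2$, and $f_+-f_-$ integrates to zero in $w_1$. Such a subject has the same observed law under both hypotheses.

The remaining subjects have probability $O(d^p)$. By data processing, the divergence between the sample laws is $O(c^2nd^{p-1}\varepsilon^2)=O(c^2)$, which is at most $1/2$ for small $c$.

*Regret.* On $\mathcal E=\{y^\nu\le\varepsilon/4\}$, we have $\psi_+\ge c\varepsilon/4$ and $\psi_-\le-c\varepsilon/4$. This set has volume $(\varepsilon/4)^\alpha/p!$. Now (11) gives the claim.

**Construction II: an edge.** Suppose that $k=1$ and $\varepsilon^\alpha>d^p$. Then $d<1$, so $h\le d$. Let $J=\lfloor\varepsilon^\alpha/d^p\rfloor\ge1$. By (12), $Jd\le1$.

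Take $\beta_1=(1,1,\dots,1)$ and $\beta_2=(-1,1,\dots,1)$. Then
$$z(x)=(-x_1-y,\ x_1-y),\qquad\text{where now }y=x_2+\dots+x_p.$$
For $i=1,\dots,J$, consider the square of side $d$ centered at $(-t_i,t_i)$, where $t_i=(i-\tfrac12)d$. Let $\nu_{i,\theta}$ spread mass $(1+\theta)/2$ uniformly on its rising diagonal and mass $(1-\theta)/2$ uniformly on its falling diagonal. Both margins of $\nu_{i,\theta}$ are uniform, whatever the value of $\theta$.

Let $\mu_*$ have density
$$\frac{\{\varphi(w_1)-\frac1{10}I(-Jd\le w_1\le0)\}\,\{\varphi(w_2)-\frac1{10}I(0\le w_2\le Jd)\}}{1-Jd/10}.$$
Since $\varphi(1)>1/5$, this density is at least $\varphi(w_1)\varphi(w_2)/4$. With $\theta=c\varepsilon/d\le1/2$, define
$$\mu_\xi=\mu_*+\frac d{10}\sum_{i=1}^J\nu_{i,\xi_i\theta}.$$
Arm 1 has error law $\mu_\xi$ with $\xi\in\{-1,1\}^J$, and the other arms have error law $\mu_0$. These are probability measures with standard normal margins. The lower bound on the density of $\mu_*$ gives Assumption 5.1.

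*Margin.* On the unit square, the survival functions of the two diagonal laws differ by $\min(u,v,1-u,1-v)$. Outside the square they agree. Rescaling gives
$$Q_1(x)-Q_0(x)=\frac\theta{20}\sum_{i=1}^J\xi_i\Big(\frac d2-|x_1-t_i|-y\Big)_+ .$$
The terms are nonzero on disjoint sets. The set $\{0<d/2-|x_1-t_i|-y\le s\}$ has volume $O(d^{p-1}\min(s,d))$. Hence
$$P(0<|Q_1-Q_0|\le t)\lesssim Jd^p\min(t/\varepsilon,1)\le\varepsilon^\alpha\min(t/\varepsilon,1)\le t^\alpha .$$

*Information.* Flip one sign $\xi_i$. The two error laws have divergence $O(d\theta^2)$.

If $|x_1-t_i|+y>h+d/2$, one endpoint is censored throughout square $i$. On that square the observation depends only on the other coordinate, whose law is unchanged by the flip. Such a subject carries no information about $\xi_i$.

The remaining subjects have probability $O(d^p)$. The divergence between the sample laws is therefore $O(nd^{p+1}\theta^2)=O(c^2)$, which is at most $1/2$ for small $c$.

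*Regret.* The sets $\mathcal E_i=\{|x_1-t_i|+y\le d/4\}$ are disjoint and have volume $\gtrsim d^p$. On $\mathcal E_i$, the contrast has sign $\xi_i$ and size at least $c\varepsilon/80$.

Apply (11) to each pair of sign vectors that differ only at $i$. Averaging over $\xi$ and summing over $i$, as in Assouad's method, shows that the average regret is $\gtrsim Jd^p\varepsilon\gtrsim\varepsilon^{1+\alpha}$. ∎

### A.4 Proof of Corollary 5.5

(i) Take the laws constructed in Section A.3 for $h=0$, and replace both censoring times by $\infty$. The new laws belong to $\mathcal P_\infty$ and have the same functions $Q_a$. Censoring their data at the target times recovers the original experiment, so the lower bound for $h=0$ applies. The minimax order over $\mathcal P_\infty$ follows from Theorems 5.3 and 5.4 with $d=1$.

(ii) Choose a maximizer of $S_a(\hat z_a(x))$. These estimates have uniform error $\lesssim\delta$, so the chosen arm has $g_a(x)\lesssim\delta$. Assumption 5.2 bounds the regret by a constant times $\delta^{1+\alpha}$, and Lemma A.1 completes the proof. ∎
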